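\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\IRR}{\mathrm{IRR}}

\title{On the Convergence Time of Iterated Round Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Iterated Round Robin (IRR), $n$ agents with additive utilities submit rankings of $m$ indivisible items and then, under full information, revise them one at a time by best responses. Lucet et al.\ proved that, when revisions are restricted to \emph{item-preserving swaps}, IRR reaches an equilibrium of the restricted game within $m!-1$ manipulations. In this paper, we determine the worst-case convergence time up to a constant factor in the exponent: for $m \geq n \geq 3$, it lies between $2^{\lfloor (m-n)/100\rfloor}-1$ and $4^{m-n}-1$.

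The upper bound holds from any initial profile, for better responses, and for all manipulations in which the agent receives every item she demotes. For arbitrary picking sequences, it holds with $4^m$ in place of $4^{m-n}$. The lower bound holds for best responses from the truthful profile. For each fixed $n \geq 3$, we also give instances on which IRR has only one execution, whose length is exponential in $m$. Finally, we prove the conjecture of Lucet et al.\ that, for two agents and any number of items, IRR converges under \emph{adjacent swaps}.
\end{abstract}

\section{Introduction}

A picking sequence \cite{BL11} divides indivisible goods by giving agents turns in a prescribed order, each turn being used to take one remaining item. In Round Robin (RR), the order is cyclic. If utilities are additive and agents submit their true rankings, the outcome of RR is envy-free up to one item (EF1) \cite{CKMPSW19}. An agent can nevertheless gain by misreporting, typically by postponing an item for which there is little competition. Computing an optimal misreport in a picking sequence is NP-hard \cite{ABLM17}.

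The resulting game always has a pure Nash equilibrium (PNE), but improving deviations may cycle instead of reaching one \cite{AGW17}. Its equilibria retain some fairness: they are $1/2$-EF1 for the true additive utilities, although they need not be EF1 (see \cite{AABFLR26}). In voting, a standard response to cycles is to limit how a ballot may be revised \cite{GLRVW13, OMPRJ15}. Lucet, Surugue, Benabbou, Beynier, Maudet and Novaro \cite{LSBBMN26} brought this approach to RR, under the name Iterated Round Robin (IRR).

Their main convergence theorem concerns item-preserving swaps, where an agent exchanges two items in her ranking and obtains the demoted one both before and after the exchange. Under this restriction, IRR stops within $m!-1$ manipulations for any number $n$ of agents \cite[Theorem~3.13]{LSBBMN26}, and within $m(m-1)/2$ manipulations when $n=2$ \cite[Theorem~3.12]{LSBBMN26}. For $n\geq 3$, we know of no better upper bound and of no superpolynomial lower bound. The same authors also consider swaps of adjacent items. They exhibit a cycle with three agents, prove convergence for two agents and four items, and conjecture convergence for two agents and any number of items.

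We show that, for every $n\geq3$, the worst case under item-preserving swaps is exponential in $m-n$, the number of turns after the first round. In Section~\ref{sec:upper}, we replace $m!-1$ by $4^{m-n}-1$, for a wider class of manipulations. As in \cite{LSBBMN26}, the proof uses a lexicographic potential, but ours counts contested items rather than recording ranks. In Section~\ref{sec:lower}, we prove a lower bound that matches up to a constant factor in the exponent, uniformly in $n$. With three agents, exponential time may even be unavoidable, however the manipulators are scheduled. These instances simulate a binary counter, an idea familiar from lower bounds for local search \cite{CCKW20}. Controlling the gadgets so that the long path becomes the only path also has precedents there, see e.g.\ \cite{KV26}. In Section~\ref{sec:adjacent}, we prove the conjecture on adjacent swaps. We begin with the model.

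\section{Model}

We work in the full-information model of \cite{LSBBMN26}.

\medskip
\noindent\textbf{Static setting.} An instance $\langle\agents,\items,\succ,v\rangle$ consists of agents $\agents=\{1,\ldots,n\}$, a set $\items$ of $m\geq n$ items and, for each agent $i$, a strict ranking $\succ_i$ of $\items$ with a consistent nonnegative additive utility $v_i$. Rankings are written as words, best item first, and the best item has rank $1$. A \emph{profile} $r=(r_1,\ldots,r_n)$ contains one reported ranking, or \emph{bid}, per agent. Given a picking sequence $\pi\in\agents^m$, agent $\pi_s$ takes at turn $s$ the first available item of her bid. We call the resulting list of picks the \emph{run} of $r$. Unless we say otherwise, $\pi=(1,\ldots,n,1,\ldots)$ is the round-robin sequence.

Let $B_j(s)$ be the set of items picked by agent $j$ before turn $s$. Let $S_j(s)$ be the set of items in the shortest prefix of her bid that contains $B_j(s)$. We say that she has \emph{scanned} these items before turn $s$. Every item of $S_j(s)$ has been picked by someone before turn $s$.

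A \emph{manipulation} is a change of one agent's bid. It is \emph{effective} if it changes the allocation, and \emph{profitable} if it strictly increases her utility. Profitable manipulations are effective.

\begin{definition}[swaps, from \cite{LSBBMN26}]
A \emph{swap} replaces a bid $LgMg'R$ by $Lg'MgR$, where $g,g'$ are items and $L,M,R$ are possibly empty words. It is \emph{adjacent} if $M$ is empty. It is \emph{item-preserving} if the manipulator receives $g$ both before and after the swap.
\end{definition}

Our upper bound applies to the following larger class.

\begin{definition}[safe manipulation]
A manipulation \emph{demotes} an item if it moves the item to a later position of the bid. It is \emph{safe} if, under the new profile, the manipulator receives every item that she has demoted.
\end{definition}

An item-preserving swap demotes only $g$, so it is safe. A safe manipulation may move any number of items.

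\begin{example}
Under the profile $(abcd,cbda)$, agent $1$ receives $\{a,b\}$. If she reports $bcad$ instead, she demotes only $a$, and the run is $b,c,a,d$. This manipulation is safe, is not a swap, and is not effective. If she reports $cbad$, the run is $c,b,a,d$. This is an effective item-preserving swap.
\end{example}

\noindent\textbf{Iterated setting.} Fix a class of admissible manipulations. An \emph{execution} of $\IRR$ starts from the truthful profile. While some agent has a profitable admissible manipulation, one such agent is selected arbitrarily and plays a \emph{best response}, that is, an admissible manipulation of maximum utility. A profile with no profitable admissible manipulation is a PNE \emph{under the restriction}. It need not be a PNE of the unrestricted game.

\begin{definition}[convergence time]
We write $T(n,m)$ for the largest number of manipulations in an execution of $\IRR$ under item-preserving swaps, over all instances with $n$ agents and $m$ items.
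\end{definition}

\section{Upper Bound}\label{sec:upper}

We first show that, for a while, a safe manipulation can only push the other agents further down their bids. Primes refer to the run after the manipulation. The turn-by-turn comparison used here is a standard one; see \cite[Lemma~1]{AABFLR26} for a similar argument.

\begin{lemma}\label{lem:monotone}
Consider any picking sequence and an effective safe manipulation by agent $i$, with set of demoted items $\Delta$. Let $\theta$ be the first turn of an agent other than $i$ at which the two runs pick different items, and let $g^*$ be the old pick at that turn. Then $i$ has a turn after $\theta$. If $s^*$ is the first such turn, then for all $s\leq s^*$:
\begin{itemize}
\item[(a)] $S_j(s)\subseteq S'_j(s)$ for every $j\neq i$;
\item[(b)] $S_i(s)\setminus\Delta\subseteq S'_i(s)$ and $B_i(s)\setminus\Delta\subseteq B'_i(s)$.
\end{itemize}
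Moreover, $g^*\in B'_i(\theta)$.
\end{lemma}

\begin{proof}
The turn $\theta$ exists, since otherwise all other agents, and hence also $i$, would keep their bundles. For now, set $s^*=m+1$ if $i$ has no turn after $\theta$.

We start with (b). All turns of $i$ before $s^*$ precede $\theta$. Let $t<\theta$ be her $k$-th turn, and let $X$ be the set of items picked by the other agents before $t$. This set is the same in both runs, so it is disjoint from $\Delta$ by safety. In each run, the first $k$ picks of $i$ are the first $k$ items of her bid outside $X$. Let $\rho$ be the rank of her old $k$-th pick. The first $\rho-1$ positions of her old bid contain $\rho-k$ items of $X$. None of them is demoted, so the first $\rho-1$ positions of her new bid contain at most $k-1$ items outside $X$. Her new $k$-th pick therefore has rank at least $\rho$ in the new bid. This gives $S_i(t+1)\setminus\Delta\subseteq S'_i(t+1)$. Removing $X$ from both sides gives the inclusion for $B_i$.

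Next we claim that, for $\theta\leq t\leq s^*$, every item outside $\Delta$ picked before $t$ in the old run is also picked before $t$ in the new run. For $t=\theta$, this follows from (b). Suppose that it holds for some $t<s^*$, so that $\pi_t\neq i$. The new pick at turn $t$ is outside $\Delta$, hence it is also available in the old run. Thus $\pi_t$ ranks her old pick weakly above her new pick, and the old pick is gone after turn $t$ in the new run. This proves the claim. It also proves (a), because the other agents' picks before $\theta$ are unchanged.

At turn $\theta$ the picks differ, so $g^*$ is ranked strictly above the new pick and is already gone in the new run. Only $i$ can have taken it. Hence $g^*\in B'_i(\theta)\setminus B_i(\theta)$. These two sets have the same size, so some item lies in $B_i(\theta)\setminus B'_i(\theta)$. By (b) it belongs to $\Delta$, and by safety $i$ picks it after $\theta$ in the new run. Thus $s^*\leq m$.
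\end{proof}

Let $C_k=\frac{1}{k+1}\binom{2k}{k}$ be the $k$-th Catalan number. It counts the integer sequences $0\leq c_1\leq\cdots\leq c_k$ with $c_j\leq j-1$ for all $j$, and $C_k\leq4^{k-1}$ for $k\geq1$.

\begin{theorem}\label{thm:upper}
Let $k_j$ be the number of turns of agent $j$ in $\RR$. From any profile, every sequence of effective safe manipulations has length at most
\[
\prod_{j\in\agents}C_{k_j}-1\;\leq\;4^{m-n}-1 .
\]
In particular, $T(n,m)\leq4^{m-n}-1$. For an arbitrary picking sequence, the length is at most $C_m-1$.
\end{theorem}

\begin{proof}
For a turn $s$ of agent $j$, consider the items that she already holds and that another agent has scanned:
\[
Z_s=B_j(s)\cap\bigcup_{l\neq j}S_l(s).
\]
We show that every effective safe manipulation strictly increases $\Psi=(|Z_1|,\ldots,|Z_m|)$ in the lexicographic order. With the notation of Lemma~\ref{lem:monotone}, we first prove that $Z_s\subseteq Z'_s$ for all $s\leq s^*$.

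\medskip
\noindent\textbf{(1) Turn $\boldsymbol{s}$ belongs to $\boldsymbol{i}$.} Let $g\in B_i(s)\cap S_l(s)$ with $l\neq i$. By (a), $g\in S'_l(s)$. If $g\notin\Delta$, then $g\in B'_i(s)$ by (b). If $g\in\Delta$, then $g$ is picked before $s$ in the new run, because it is scanned, and it is picked by $i$, by safety. In both cases $g\in Z'_s$.

\medskip
\noindent\textbf{(2) Turn $\boldsymbol{s}$ belongs to $\boldsymbol{j\neq i}$.} The sequence is round robin, so $s-n<s^*-n<\theta$. All earlier turns of $j$ thus precede $\theta$. Hence $B_j(s)=B'_j(s)$, and this set is disjoint from $\Delta$. The inclusion follows from (a) and (b).

\medskip
The item $g^*$ belongs to $B'_i(s^*)$ and, by (a), to $S'_{\pi_\theta}(s^*)$. It does not belong to $B_i(s^*)$. So the inclusion is strict for $s=s^*$, and $\Psi$ increases.

Along the turns of a fixed agent, $|Z_s|$ is nondecreasing, and it is at most $k-1$ at her $k$-th turn. Therefore $\Psi$ takes at most $\prod_jC_{k_j}\leq\prod_j4^{k_j-1}=4^{m-n}$ values.

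For an arbitrary picking sequence, let $W_s$ be the set of items that belong to $S_j(s+1)$ for at least two agents $j$. We have $W_s\subseteq W'_s$ for $s\leq\theta$. For items outside $\Delta$, this follows from (a) and (b). An item of $W_s\cap\Delta$ lies in $S'_l(s+1)$ for some $l\neq i$ by (a), and then in $B'_i(s+1)$ by safety. Finally, $g^*\in W'_\theta$, whereas $g^*\notin W_\theta$ because it is available at turn $\theta$ of the old run. Hence $(|W_1|,\ldots,|W_m|)$ increases lexicographically. This sequence is nondecreasing and satisfies $|W_s|\leq s-1$, so it takes at most $C_m$ values.
\end{proof}

The proof does not use the utilities, so it covers better responses and arbitrary preferences over one's own bundle. For $m\leq2n$, the first bound equals $2^{m-n}-1$.

\section{Lower Bounds}\label{sec:lower}

To build long executions, we must control all the swaps open to a manipulator. The next lemma gives three necessary conditions that can be read from the current run. It builds on the observation, used in \cite{LSBBMN26}, that an item-preserving swap makes the sets of available items differ by one exchange.

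\begin{lemma}\label{lem:swap}
Suppose that agent $i$ performs an effective item-preserving swap from $LgMg'R$ to $Lg'MgR$. Let $\tau$ and $\tau'$ be the turns at which she picks $g$ in the old and new runs. Then $\tau<\tau'$, and in the old run:
\begin{itemize}
\item[(S1)] no other agent scans $g$ before turn $\tau'$;
\item[(S2)] at most one item of $Mg'$ is available at turn $\tau'$;
\item[(S3)] another agent picks an item of $Mg'$ between $\tau$ and $\tau'$, and if $g'$ is available at turn $\tau$, then another agent picks $g'$ itself between $\tau$ and $\tau'$.
\end{itemize}
\end{lemma}

\begin{proof}
Before $\tau$, agent $i$ picks only from $L$, so the runs agree. At turn $\tau$, no item of $L$ is left. If no item of $Mg'$ were left either, the runs would agree throughout. So her new pick at turn $\tau$ is an item of $Mg'$, namely $g'$ if it is available, and $\tau'>\tau$.

We claim that, at each turn $s$ with $\tau<s\leq\tau'$, the available set has the form $X_s\cup\{e_s\}$ in the old run and $X_s\cup\{g\}$ in the new run, with $g,g',e_s\notin X_s$. This holds for $s=\tau+1$. For $s<\tau'$, the picker takes her best item $c$ of $X_s$ in the new run. Her bid orders $X_s$ in the same way in both runs. So in the old run she takes either $c$, and then $e_{s+1}=e_s$, or $e_s$, and then $e_{s+1}=c$. The claim follows.

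If this picker is not $i$, she ranks her old pick weakly above $c$, and $c$ above $g$. Since $g$ is available up to turn $\tau$, this gives (S1). At turn $\tau'$ we have $X_{\tau'}\subseteq R$, which gives (S2).

If the picker is $i$, then $c\in M$; if moreover $e_s=g'$, she takes $c$ in the old run too. Hence, until another agent picks it, $e_s$ stays in $Mg'$, and it stays equal to $g'$ if it starts as $g'$. Suppose that no other agent ever picks $e_s$. Then $i$ picks $e_{\tau'}$ at turn $\tau'$ of the old run, and the runs agree afterwards. All other agents make the same picks in both runs, which contradicts effectiveness. This gives (S3).
\end{proof}

Call a pick \emph{locked} if the picker has no later turn, or if another agent scans the item before the picker's next turn. By (S1), an effective item-preserving swap cannot demote a locked pick. Our two constructions lock almost all picks. They share the following conventions.

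\medskip
\noindent\textbf{Menus.} Each of the first $H\leq m-3$ turns is given a short list of items, its \emph{menu}. The menus involve $H+1$ items in total, two of which are called the \emph{final tokens}. The other $m-H-1\geq2$ items are \emph{fillers}. An agent's true ranking lists her menus in chronological order, then the final tokens, then the fillers in an order common to all agents, and then everything else. Only the first occurrence of each item is kept. In the runs that we use, one final token is left after turn $H$. It is picked at turn $H+1$, and the fillers are then picked in order. Each filler other than the last is scanned at the next turn, so all fillers are locked.

\medskip
\noindent\textbf{Levels.} There are \emph{levels} $1,\ldots,k$. Each level has an \emph{owner} and two items $x,y$ of its own, which appear consecutively as $yx$ in the owner's true ranking. To \emph{flip} a level is to exchange these two items in the owner's bid. A profile is \emph{regular} if it arises from the truthful profile by flips. Its \emph{state} $h\in\{0,1\}^k$ is defined from $h_0=0$ by
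\[
h_\ell=h_{\ell-1}\ \text{ if level $\ell$ has order }yx,\qquad h_\ell=1-h_{\ell-1}\ \text{ if it has order }xy .
\]
The truthful state is $0\cdots0$, and flipping level $\ell$ complements $h_\ell,\ldots,h_k$. In particular, flipping the last level with $h_\ell=0$ adds one to the binary number $h_1\cdots h_k$.

\medskip
\noindent\textbf{Bonuses.} The item of rank $\rho$ in $\succ_i$ first receives the value $(m-\rho)/m^2$. With these values, every bundle is worth less than $1$. Now take the $j$-th turn of agent $i$ and a prefix $P$ of $\succ_i$ such that, in all runs under consideration, her earlier picks are in $P$ and her later picks are not. Adding a positive integer $\lambda$ to the value of every item of $P$ preserves consistency with $\succ_i$. It raises her utility by the constant $(j-1)\lambda$, plus a \emph{bonus} $\lambda$ if her $j$-th pick is in $P$. Her \emph{score} is the sum of the bonuses that she earns, which we specify up to an additive constant. A strictly higher score implies a strictly higher utility.

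\medskip
We begin with a construction in which only three agents interact.

\begin{theorem}\label{thm:unique}
Let $n\geq3$, $k\geq2$ and $m\geq(4k+1)n+2$. There is an instance with $n$ agents and $m$ items on which $\IRR$ under item-preserving swaps has exactly one execution, and this execution has $2^k-1$ manipulations. For $n=3$ and $m\geq29$, one may take $k=\lfloor(m-5)/12\rfloor$.
\end{theorem}

Let $n=3$ for now. Level $\ell$ occupies a \emph{cell} of twelve consecutive turns, played cyclically by agents $F,G,O$, where $O$ is the owner. Cells $1,\ldots,k-1$ come first, with $(F,G,O)=(1,2,3)$. They are followed by two \emph{bridge} turns and then by cell $k$, in which $(F,G,O)=(3,1,2)$. Thus $H=12k+2$. A cell receives two items $a,b$, called \emph{tokens}, and has twelve new items $p,q,x,y,z,w,e_7,\ldots,e_{12}$. With its turns numbered from $1$ to $12$, its menus are as follows.
\[
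\begin{array}{rl|rl|rl}
\multicolumn{2}{c|}{F}&\multicolumn{2}{c|}{G}&\multicolumn{2}{c}{O}\\\hline
1:&a\,p&2:&b\,q&3:&y\,x\\
4:&p\,x\,z&5:&q\,y\,p\,z&6:&y\,x\,w\\
7:&z\,q\,e_7&8:&e_7\,e_8&9:&w\,e_9\\
10:&w\,e_8\,e_{10}&11:&e_9\,e_{11}&12:&e_{10}\,e_{12}
\end{array}
\]
The cell passes on $(e_{11},e_{12})$ as the next pair of tokens; for cell $k$, these are the final tokens, in this order. The bridge receives a pair $(a,b)$, has menus $aa'$ and $bb'$ with $a',b'$ new, and passes on $(a',b')$. In cell $1$, the token $a$ is fictitious: it is never available and is omitted from the rankings. The token $b$ of cell $1$ is a new item, which is also placed at the top of agent $3$'s ranking.

The parts of the true rankings relevant to a cell are therefore
\begin{equation}\label{eq:segments}
\begin{aligned}
F&:\ a\,p\,x\,z\,q\,e_7\,w\,e_8\,e_{10},\\
G&:\ a\,b\,q\,y\,p\,z\,e_7\,e_8\,e_9\,e_{11},\\
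O&:\ b\,y\,x\,w\,e_9\,e_{10}\,e_{12}.
\end{aligned}
\end{equation}
In a regular profile, exactly one previously introduced item is available when cell $\ell$ starts: it is $a$ if $h_{\ell-1}=1$, and $b$ otherwise. This follows by induction, since the bridge leaves $a'$ if $a$ is available and $b'$ if $b$ is, and since \eqref{eq:segments} gives the following picks.
\begin{equation}\label{eq:runs}
\begin{array}{c|ccc|ccc|ccc|ccc|c}
h_{\ell-1}h_\ell&1&2&3&4&5&6&7&8&9&10&11&12&\text{left}\\\hline
11&a&q&y&p&z&x&e_7&e_8&w&e_{10}&e_9&e_{12}&e_{11}\\
10&a&q&x&p&y&w&z&e_7&e_9&e_8&e_{11}&e_{10}&e_{12}\\
01&p&b&x&z&q&y&e_7&e_8&w&e_{10}&e_9&e_{12}&e_{11}\\
00&p&b&y&x&q&w&z&e_7&e_9&e_8&e_{11}&e_{10}&e_{12}
\end{array}
\end{equation}
The next lemma results from applying Lemma~\ref{lem:swap} to these four rows. The case analysis is in Appendix~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
In a regular profile, flipping a level $\ell$ with $h_\ell=0$ is an effective item-preserving swap. Every other effective item-preserving swap is a \emph{reversal} of some cell $\ell$, in the following sense.
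\begin{itemize}
\item It is performed by $F$ when $h_{\ell-1}h_\ell=01$, or by $G$ when $h_{\ell-1}h_\ell=11$, and it exchanges two of the items $p,q,x,y,z$ of the cell.
\item It changes neither the picks before the cell nor whether $a$ is picked at turn $1$.
\item From turn $8$ of the cell onwards, the picks are those of the regular profile in which $h_\ell,\ldots,h_k$ are complemented.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
First let $n=3$. We may attach a bonus to each of the following events in cell $\ell$, using the prefix that ends with the named item. Here turn $13$ is the turn that follows the cell.
\begin{itemize}
\item $O$ picks $w$ at turn $9$; $G$ picks $e_9$ at turn $11$; $F$ picks $e_{11}$ at turn $13$. Each of these events occurs exactly when $h_\ell=1$.
\item $F$ picks $e_8$ at turn $10$; $O$ picks $e_{10}$ at turn $12$. Each of these events occurs exactly when $h_\ell=0$.
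\end{itemize}
By \eqref{eq:runs} and Lemma~\ref{lem:cell}, the condition on prefixes holds in regular profiles and after one reversal. A reversal of cell $\ell$ changes the scores as if $h_\ell,\ldots,h_k$ were complemented. We give agents $1$ and $2$ the score $c(h)=\sum_\ell2^{k-\ell}h_\ell$. Agent $3$ is $O$ in cells $1,\ldots,k-1$ and $F$ in cell $k$, so we can give her the score
\[
-\sum_{\ell\leq k-2}2^{k-\ell}h_\ell+h_{k-1}-2^{k+1}h_k .
\]
Its last term outweighs all the others together. Reversals decrease $c$, so they are never profitable for agents $1$ and $2$. Consider a regular profile.

\medskip
\noindent\textbf{(1) $\boldsymbol{h_k=0}$.} Every effective swap open to agent $3$ sets $h_k$ to $1$ and is unprofitable. The only profitable manipulation is agent $2$'s flip of level $k$, which increases $c$ by one.

\medskip
\noindent\textbf{(2) $\boldsymbol{h_k=1}$ and some bit is $\boldsymbol{0}$.} Only agent $3$ can gain. Let $\ell$ be the last level with $h_\ell=0$. Flipping it sets $h_k$ to $0$, so it is profitable. Flipping an earlier zero instead gives the same bits $h_\ell,\ldots,h_k$ and a larger binary number $h_1\cdots h_{\ell-1}$. As $\ell-1\leq k-2$, this gives a lower score. Agent $3$ has a reversal only in cell $k$, and only if $h_{k-1}=0$, that is, if $\ell=k-1$. The reversal then makes the last two bits $00$, whereas the flip makes them $10$, which scores higher. So flipping level $\ell$ is her unique best response, and it increases $c$ by one.

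\medskip
\noindent\textbf{(3) All bits are $\boldsymbol{1}$.} Agent $3$ has no effective item-preserving swap, and the others have only reversals. The profile is a PNE.

\medskip
The execution is therefore unique, and it counts from $0$ to $2^k-1$.

If $n>3$, agents $1,2,3$ have $m'\geq12k+5$ turns in total. Use the instance above on $m'$ items for these turns. Give each further agent as many private items as she has turns. She ranks them first, and agents $1,2,3$ rank all private items last. The further agents always receive their best possible bundles, so they never manipulate. The analysis of agents $1,2,3$ is unchanged: the same picks are locked, and (S2) confines all swaps considered in Appendix~\ref{app:cell} to the segments \eqref{eq:segments}.
\end{proof}

The exponent in Theorem~\ref{thm:unique} is of order $m/n$. To match Theorem~\ref{thm:upper} when $n$ grows, we must fit a linear number of levels into a constant number of rounds.

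Let $n\geq10$. Each level now has an owner whose index is a multiple of $3$, and it uses two consecutive turns of hers, an \emph{opening} turn $t-n$ and a \emph{closing} turn $t\leq H$. Different levels use different turns, and levels are ordered by closing turn. The turns $t-2$ and $t-1$ are the \emph{guard} turns of the level. All other turns up to $H$ are \emph{relays}. We assign the menus chronologically while maintaining two current tokens $p$ and $q$. Initially $p$ is fictitious and $q$ is a new item. Each relay has a new item $f$, and each level has new items $x,y,z,w$.
\[
\begin{array}{l|l|l}
\text{turn}&\text{menu}&\text{update}\\\hline
\text{relay of an agent}\equiv1 \pmod 3&p\,f&p:=f\\
\text{any other relay}&q\,f&q:=f\\
\text{opening turn }t-n&y\,x&\\
\text{guard turn }t-2&p\,x\,z&\\
\text{guard turn }t-1&q\,y\,z&\\
\text{closing turn }t&y\,x\,w&p:=w,\ q:=z
\end{array}
\]
The tokens that are current after turn $H$ are the final tokens.

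\begin{lemma}\label{lem:dense}
In a regular profile of this construction, the effective item-preserving swaps of an owner are exactly the flips of her levels $\ell$ with $h_\ell=0$. She can be given a bonus $\lambda h_\ell$ if she owns level $\ell$. She can be given a bonus $\lambda(1-h_\ell)$ if she has a relay at which $\ell$ is the last closed level.
\end{lemma}

\begin{proof}
Agents congruent to $1$ modulo $3$ always have $p$ at the head of their menus, and agents congruent to $2$ always have $q$. Successive turns within either class are at most four apart. The item $z$ is first listed one turn before a turn of the second class. Consequently, a token first listed at turn $s$ either heads a later menu by turn $s+5$, or is a final token with $H+1\leq s+5$. (The initial token $q$ is simply picked at turn $2$.)

We show by induction that each pick up to turn $H$ comes from the current menu, and that exactly one current token is available before each relay, each first guard turn, and turn $H+1$. This token is $p$ if $h_\ell=1$ and $q$ otherwise, where $\ell$ is the last closed level ($\ell=0$ if there is none). A relay preserves this property, since it leaves $f$ exactly when the head of its menu is available. For level $\ell$, the picks are as follows.
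\[
\begin{array}{c|cccc|c}
h_{\ell-1}h_\ell&t-n&t-2&t-1&t&\text{left}\\\hline
11&y&p&z&x&w\\
10&x&p&y&w&z\\
01&x&z&q&y&w\\
00&y&x&q&w&z
\end{array}
\]
Both $x$ and $y$ are gone after turn $t$, and every token is gone within five turns of its first listing. Thus every menu other than an opening menu is exhausted before the same agent's next turn, which completes the induction. The statements on bonuses follow by taking the prefix just before $w$ at a closing turn, and the prefix ending with $q$ at a relay.

Now consider an owner's picks. Suppose that she picks a token at turn $s$, possibly an item $f$ or $w$ that becomes a token at that turn. If it is first listed at turn $s$, another agent scans it by turn $s+6$, either as the head of a menu or at turn $H+2$. Otherwise, another agent listed it at a turn $s'$ with $s-5\leq s'<s$, and scans it by turn $s'+n<s+n$ if that turn exists. So tokens are locked, as are fillers.

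Each of $x,y$ belongs to a guard's menu, so it is scanned by that guard before turn $t+n$, if this turn exists. Hence the closing pick is locked, and demoting the opening pick requires $\tau'=t$. If $h_\ell=1$, the guard who takes $z$ scans the opening pick, which is then locked too.

Let $h_\ell=0$. The item that follows $w$ in the owner's bid is either $z$ or an item first listed after turn $t$. Both this item and $w$ are available at turn $t$. By (S2), the opening pick can be swapped only with the other item of $\{x,y\}$ or with $w$, and (S3) excludes $w$. The swap is therefore the flip. Conversely, the flip gives her both $x$ and $y$, so it is item-preserving and effective.
\end{proof}

\begin{theorem}\label{thm:main}
For all $m\geq n\geq3$,
\[
2^{\lfloor(m-n)/100\rfloor}-1\;\leq\;T(n,m)\;\leq\;4^{m-n}-1 .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, we may assume that $m-n\geq100$.

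\medskip
\noindent\textbf{(1) $\boldsymbol{n\leq9}$.} Apply Theorem~\ref{thm:unique} with $k=\lfloor(m-n-2)/36\rfloor$. This number is at least $2$ and at least $\lfloor(m-n)/100\rfloor$.

\medskip
\noindent\textbf{(2) $\boldsymbol{n\geq10}$ and $\boldsymbol{m<9n}$.} Let $k=\lfloor(m-n)/24\rfloor$ and $H=n+3k$. Then $3k<n$ and $H\leq m-3$. For $\ell\leq k$, agent $3\ell$ opens level $\ell$ in the first round, closes it in the second, and has score $h_\ell$. By Lemma~\ref{lem:dense}, flipping a level with $h_\ell=0$ is a profitable best response of its owner. Always selecting the last such level gives $2^k-1$ manipulations.

\medskip
\noindent\textbf{(3) $\boldsymbol{n\geq10}$ and $\boldsymbol{m\geq9n}$.} Let $d=\lfloor n/3\rfloor-2\geq1$ and $\kappa=\lfloor(m-3n)/(6n)\rfloor\geq1$. Divide the first $6\kappa$ rounds into $\kappa$ \emph{stages} of six rounds. Stage $j$ contains the following levels, in this order.
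\begin{itemize}
\item A \emph{block} of $d$ levels, one for each of the agents $9,12,\ldots,3(d+2)$. They open in the first round of the stage and close in the second.
\item A level $\gamma_j$ of agent $3$, which opens in the second round and closes in the third.
\item A level $\delta_j$ of agent $3$, which opens in the fifth round and closes in the sixth.
\end{itemize}
A last level $\omega$, owned by agent $6$, opens in round $6\kappa+1$ and closes in round $6\kappa+2$. We set $H=(6\kappa+2)n+3\leq m-3$.

Call $\gamma_1,\delta_1,\ldots,\gamma_\kappa,\delta_\kappa,\omega$ the \emph{control} levels, and let $c$ be the binary number formed by their bits. After each control level closes, agent $3$ has a relay before any further level closes. Each block owner has such a relay after each $\gamma_j$, in the third round of the stage. By Lemma~\ref{lem:dense}, we can assign the scores
\[
h_\omega\ \text{ to agent }6,\qquad -c-2h_\omega\ \text{ to agent }3,\qquad -\sum_jh_{\gamma_j}\ \text{ to each block owner}.
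\]
The following two kinds of flips are then profitable best responses.

An \emph{increment} flips the last control level whose bit is $0$, and so adds one to $c$. If $h_\omega=0$, it is the only effective swap open to agent $6$, and it raises her score. If $h_\omega=1$, it raises agent $3$'s score by one. Her other admissible flips also set $h_\omega$ to $0$, but they increase $c$ by more.

A \emph{block step} applies when the last zero of $h$ lies in block $j$ and $h_{\gamma_1}=\cdots=h_{\gamma_{j-1}}=0$. It flips that zero. This changes $h_{\gamma_j},\ldots,h_{\gamma_\kappa}$ from $1$ to $0$, so it strictly raises the owner's score to its maximum. Her other admissible flips lie in blocks $j'<j$ and would set $h_{\gamma_{j'}}$ to $1$.

Regard $\omega$ as stage $\kappa+1$. We prove the following by downward induction on $j$. If $h_{\gamma_1}=\cdots=h_{\gamma_{j-1}}=0$ and all bits from stage $j$ onwards are $0$, then some sequence of at least $2^{(d+1)(\kappa+1-j)}$ increments and block steps turns all bits from stage $j$ onwards into $1$, without changing earlier bits.

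For $j=\kappa+1$, one increment suffices. For $j\leq\kappa$, write the bits from stage $j$ onwards as $(u,h_{\gamma_j},h_{\delta_j},\sigma)$, where $u$ is block $j$ read as a binary number and $\sigma$ collects the later stages. For $u=0,\ldots,2^d-1$ in turn, perform
\[
(u,0,0,\mathbf0)\Rightarrow(u,0,0,\mathbf1)\to(u,0,1,\mathbf0)\Rightarrow(u,0,1,\mathbf1)\to(u,1,0,\mathbf0)\leadsto(u,1,1,\mathbf1).
\]
Here $\Rightarrow$ is the sequence given by the induction hypothesis, and $\to$ is one increment. The step $\leadsto$ applies increments until all control bits from $\delta_j$ onwards equal $1$. During this step, each block bit in $\sigma$ stays equal to the last control bit before it, so $\sigma=\mathbf1$ at the end. If $u<2^d-1$, a block step now leads to $(u+1,0,0,\mathbf0)$. The induction hypothesis is used $2^{d+1}$ times, which proves the claim.

Taking $j=1$ gives $T(n,m)\geq2^{(d+1)\kappa}$. Since $d+1\geq n/6$ and $m-n<(6\kappa+8)n\leq14\kappa n$, the exponent is at least $(m-n)/84$.
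\end{proof}

\section{Adjacent Swaps}\label{sec:adjacent}

We now take $n=2$ and consider adjacent swaps. These need not be safe, so Theorem~\ref{thm:upper} does not apply. Our argument runs the mechanism on subsets of the items with the agents' turns interchanged.

Let $\alpha(j)$ be the agent who picks in $\RR$ when $j$ items remain. It depends only on the parity of $j$, and we extend it to all integers accordingly. Given a profile and a set $X\subseteq\items$, the \emph{straight run} on $X$ lets $\alpha(j)$ pick whenever $j$ items of $X$ remain. The \emph{shadow run} on $X$ lets $\alpha(j+1)$ pick instead. We write $X-g$ for $X\setminus\{g\}$.

Consider an adjacent swap from $LabR$ to $LbaR$. Its \emph{support} $Q$ is the set of items that neither agent ranks above both $a$ and $b$. It contains $a$ and $b$, and it is the same before and after the swap.

\begin{lemma}\label{lem:adjacent}
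Let $X\supseteq Q$, and compare the straight runs on $X$ (or the shadow runs on $X$) before and after the swap. They agree until the first turn at which $a$ or $b$ is picked. The set $Y$ available at that turn contains $Q$, and one of the following holds.
\begin{itemize}
\item[(i)] The turn belongs to the opponent, and the runs agree throughout.
\item[(ii)] The turn belongs to the manipulator and $Y\neq Q$. The next three picks are $a,z,b$ in the old run and $b,z,a$ in the new run, for some $z\in Y\setminus Q$. The runs agree afterwards.
\item[(iii)] The turn belongs to the manipulator and $Y=Q$.
\end{itemize}
\end{lemma}

\begin{proof}
An item picked before both $a$ and $b$ is ranked above both by its picker. So it is picked in both runs, and it lies outside $Q$. Once $a$ or $b$ is gone, the old and new bids agree on the remaining items, which gives (i). In case (ii), $a$ and $b$ are the manipulator's two best items in $Y$. Every item of $Y\setminus Q$ is thus ranked above both by the opponent. Her best item $z$ in $Y$ therefore lies outside $Q$, and she takes it in both runs. The manipulator then takes whichever of $a,b$ is left.
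\end{proof}

Call a profitable adjacent swap a \emph{move}, and call $|Q|$ its \emph{size}. In the straight run on $\items$, cases (i) and (ii) leave the allocation unchanged. So a move falls under case (iii), and it is made by agent $\alpha(|Q|)$.

The \emph{pivot} of a move is the item of $\{a,b\}$ that the opponent's bid ranks higher. Denote it by $y$, and denote the other item by $x$. Then $y$ is the opponent's best item in $Q$. For an item $g$, let $D(g)$ be the set of items ranked below $g$ in both bids. We have
\begin{equation}\label{eq:D}
D(y)=
\begin{cases}
Q-y&\text{when the manipulator ranks $y$ above $x$},\\
Q-y-x&\text{when she ranks $x$ above $y$}.
\end{cases}
\end{equation}
The move does not change $D(g)$ for any $g\neq y$. For $g=x$, this is because the opponent ranks $y$ above $x$.

\begin{theorem}\label{thm:adjacent}
With two agents and additive utilities, every sequence of profitable adjacent swaps in $\RR$ is finite, whatever the initial profile. In particular, for $n=2$ and any $m$, $\IRR$ converges to a PNE under adjacent swaps.
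\end{theorem}

\begin{proof}
There are finitely many profiles, so it suffices to rule out a cycle of moves. Suppose that there is one. Let $k+1\geq2$ be the smallest size of a move in the cycle. All moves of that size are made by agent $i=\alpha(k+1)$.

Let $U(X)$ be the utility that $i$ collects in the straight run on $X$. For a set $X$ of $k$ items, in which $f$ is the first item of $i$'s bid, define
\[
\mu(X)=v_i(f)+U(X-f)-U(X).
\]
Both $U(X)$ and $\mu(X)$ depend only on the restrictions of the bids to $X$. An adjacent swap of $a$ and $b$ thus leaves them unchanged unless $X$ contains both items.

Consider a move of size $k+1$ from $LabR$ to $LbaR$. By case (iii), the gain of agent $i$ is $v_i(b)+U(Q-b)-v_i(a)-U(Q-a)$. Her best item in $Q-a$ is $b$, and her best item in $Q-b$ is $a$. The gain therefore equals $\mu(Q-a)-\mu(Q-b)$, so
\begin{equation}\label{eq:gain}
\mu(Q-b)<\mu(Q-a).
\end{equation}
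Let $y$ be the pivot and $x$ the other item. The straight run on $Q-x$ begins with the opponent taking $y$. Hence $U(Q-x)=U(Q-x-y)$, and $\mu(Q-x)=v_i(y)$. Together with \eqref{eq:D} and \eqref{eq:gain}, this gives two facts.
\begin{itemize}
\item[(A)] If the move raises $|D(y)|$ from $k-1$ to $k$, then $y=b$, and $\mu(D(y))<v_i(y)$ just after the move.
\item[(B)] If the move lowers $|D(y)|$ from $k$ to $k-1$, then $y=a$, and $\mu(D(y))>v_i(y)$ just before the move.
\end{itemize}

Now fix the pivot $y$ of some move of size $k+1$ in the cycle. By \eqref{eq:D}, $|D(y)|$ changes by at most one at each move, and it passes between $k-1$ and $k$ exactly at the moves of size $k+1$ with pivot $y$. Going around the cycle, we can therefore find a move as in (A) and a later move as in (B), with $|D(y)|\geq k$ at all profiles between them. At these profiles, let $K$ be the set of the last $k$ items in the shadow run on $D(y)$. We show that no intermediate move increases $\mu(K)$. Let such a move change $LabR$ into $LbaR$, with support $Q$.

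\medskip
\noindent\textbf{(1) The pivot is $\boldsymbol{y}$.} Let $x$ be the other swapped item. By \eqref{eq:D}, $D(y)$ changes between $Q-y$ and $Q-y-x$, both of size at least $k$. The bids restricted to $Q-y$ do not change. In the shadow run on $Q-y$, the first picker is $\alpha(|Q|)$, who is the manipulator. She takes $x$, and what follows is the shadow run on $Q-y-x$. So $K$ and $\mu(K)$ are unchanged.

\medskip
\noindent\textbf{(2) The pivot is not $\boldsymbol{y}$, and $\boldsymbol{\{a,b\}\not\subseteq D(y)}$.} Neither $D(y)$ nor the restrictions of the bids to it change. So $K$ and $\mu(K)$ are unchanged.

\medskip
\noindent\textbf{(3) $\boldsymbol{\{a,b\}\subseteq D(y)}$.} The set $D(y)$ does not change. In each bid, every item of $Q$ is weakly below $a$ or $b$, hence below $y$. Thus $Q\subseteq D(y)$, and Lemma~\ref{lem:adjacent} applies to the shadow run on $D(y)$. Case (iii) cannot occur, since the manipulator $\alpha(|Q|)$ does not pick in a shadow run when $|Q|$ items remain. By the choice of $k$, we have $|Q|\geq k+1$.

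In case (i), $K$ is unchanged, and it misses one of $a,b$ because $|Y|\geq k+1$. In case (ii) with $|Y|\geq k+3$, $K$ is unchanged and misses both. In either situation $\mu(K)$ is unchanged. There remains case (ii) with $|Y|=k+2$. Then $|Q|=k+1$ and $Y=Q\cup\{z\}$. The set $K$ changes from $Q-a$ to $Q-b$, and $\mu(K)$ decreases by \eqref{eq:gain}.

\medskip
At both ends of the interval we have $K=D(y)$. By (A), $\mu(K)$ starts below $v_i(y)$, and by (B) it ends above $v_i(y)$. Since it never increases, this is a contradiction.
\end{proof}

\section{Conclusion}

Under item-preserving swaps, the quadratic convergence of IRR for two agents gives way to exponential behaviour from three agents onwards. For all $m\geq n\geq3$, we located the worst case between $2^{\lfloor(m-n)/100\rfloor}-1$ and $4^{m-n}-1$. The upper bound needs only that a manipulator receives the items she demotes. Under adjacent swaps, two agents always converge, while three agents may cycle by \cite{LSBBMN26}.

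Several quantitative questions remain. We have not determined the base of the exponential, and we made no attempt to optimize the constant $100$. Our long executions use utilities whose values have exponentially large ratios, so faster convergence remains possible for special classes such as Borda utilities. Finally, Theorem~\ref{thm:adjacent} gives no polynomial bound on the number of adjacent swaps, and we do not know whether one exists.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

By \eqref{eq:runs}, the owner of level $\ell$ receives only the higher of $x,y$ in her bid when $h_\ell=0$, and receives both when $h_\ell=1$. So flipping a level with $h_\ell=0$ is item-preserving and effective.

We now identify the locked picks. A token passed on by a cell or by the bridge, other than a final token, occurs in the menus of two turns $s$ and $s+2$. If it is picked at turn $s$, another agent scans it at turn $s+2$. If it is picked at turn $s+2$, another agent scans it at turn $s+3$. It is thus locked. The same argument applies to $e_8,e_9,e_{10}$. The initial token $b$ is picked at turn $2$ and scanned at turn $3$. If the final token $e_{11}$ is picked at turn $H-1$, it is scanned at turn $H+1$. A final token picked at turn $H$ or $H+1$ is scanned at turn $H+2$. Fillers are locked as well.

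For the items $p,q,x,y,z,w,e_7$ of a cell, \eqref{eq:segments} and \eqref{eq:runs} give the next table. An entry $\tau/s$ means that the item is picked at turn $\tau$ and is first scanned by another agent at turn $s$. The pick is locked when $s<\tau+3$. The unlocked picks are in bold.
\[
\begin{array}{c|ccccccc}
h_{\ell-1}h_\ell&p&q&x&y&z&w&e_7\\\hline
11&4/5&\mathbf{2/7}&6/7&3/5&5/7&9/10&7/8\\
10&\mathbf{4/8}&\mathbf{2/10}&\mathbf{3/7}&5/6&7/8&\mathbf{6/10}&8/10\\
01&\mathbf{1/8}&5/7&3/4&6/8&\mathbf{4/8}&9/10&7/8\\
00&\mathbf{1/8}&\mathbf{5/10}&4/6&\mathbf{3/8}&7/8&\mathbf{6/10}&8/10
\end{array}
\]

Suppose that an effective item-preserving swap demotes an unlocked pick $g$ and promotes $g'$. Condition (S1) gives a latest possible value of $\tau'$. By (S2), at most one item of $Mg'$ is available at that latest turn, which leaves few choices for $g'$. Condition (S3) reduces them further.
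\[
\begin{array}{c|ccc|c|l|l}
h_{\ell-1}h_\ell&\text{agent}&g&\tau&\tau'\leq&g'\text{ allowed by (S2)}&\text{and by (S3)}\\\hline
11&G&q&2&5&y,p,z&y,p\\\hline
10&G&q&2&8&y,p,z,e_7&p,z\\
10&O&x&3&6&y,w&y\\
10&F&p&4&7&x,z,q&\text{none}\\
10&O&w&6&9&e_9&\text{none}\\\hline
01&F&p&1&7&x,z,q,e_7&x,q\\
01&F&z&4&7&q,e_7&q\\\hline
00&F&p&1&7&x,z,q&q\\
00&O&y&3&6&x,w&x\\
00&G&q&5&8&y,p,z,e_7&z\\
00&O&w&6&9&e_9&\text{none}
\end{array}
\]
The two surviving swaps of $O$ are the flips. The nine surviving swaps of $F$ and $G$ do not affect the picks before the cell, and they produce the following picks inside it.
\[
\begin{array}{c|ccc|ccccccc|l}
h_{\ell-1}h_\ell&\text{agent}&g&g'&1&2&3&4&5&6&7&\text{outcome}\\\hline
11&G&q&y&a&y&x&p&q&w&z&\text{$g$ is kept}\\
11&G&q&p&a&p&y&x&q&w&z&\text{$g$ is kept}\\
10&G&q&p&a&p&x&z&y&w&q&\text{$g$ goes to $F$}\\
10&G&q&z&a&z&x&p&y&w&q&\text{$g$ goes to $F$}\\
01&F&p&x&x&b&y&p&q&w&z&\text{$g$ is kept}\\
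01&F&p&q&q&b&x&z&y&w&p&\text{$g$ is kept}\\
01&F&z&q&p&b&x&q&y&w&z&\text{$g$ is kept}\\
00&F&p&q&q&b&y&x&p&w&z&\text{$g$ goes to $G$}\\
00&G&q&z&p&b&y&x&z&w&q&\text{$g$ goes to $F$}
\end{array}
\]
Four of these swaps lose $g$, so they are not item-preserving. The other five are made by $G$ in row $11$ or by $F$ in row $01$, and they do not change whether $a$ is picked at turn $1$. In each of the five, the first seven picks are the available token together with $p,q,x,y,z,w$, exactly as in the rows of \eqref{eq:runs} with $h_\ell=0$. Both swapped items are then gone. From turn $8$ onwards, the run is therefore that of the regular profile obtained by flipping level $\ell$. These five swaps are reversals. \qed

\end{document}
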